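# The Symmetrical FastICA Algorithm: Row-by-Row Convergence and a Sharp Region of Attraction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oja and Yuan showed that FastICA with symmetrical orthonormalization converges quadratically, and cubically for kurtosis, when the whole matrix starts in an unspecified neighborhood of a solution. We strengthen this result in two ways. First, convergence takes place row by row. A row that is close to one independent source converges to it at least quadratically, wherever the other rows are, and even if the other components are Gaussian or mutually dependent. The constants do not depend on the dimension, and the order is at least three if that one source is symmetric. Second, for kurtosis we give explicit regions of attraction. For arbitrary nonzero kurtoses, it suffices that each output takes 64% of its power from one source. For kurtoses of equal magnitude, any share above 50% suffices, and each step at least cubes the worst interference-to-signal ratio. In the latter case, both the threshold and the rate are optimal in every dimension.**

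***Index Terms*—FastICA, independent component analysis (ICA), order of convergence, polar decomposition, region of attraction.**

## I. Introduction: ICA and Symmetrical FastICA

In the noise-free ICA model one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown invertible $n\times n$ matrix, $n\ge2$, and the source vector $\mathbf s$ has zero mean and identity covariance. Whitening gives $\mathbf z=\mathbf V\mathbf x$ with $\mathbf{VA}$ orthogonal. The sources are then sought as the elements of $\mathbf W\mathbf z$, with $\mathbf W$ orthogonal.

Given an odd nonlinearity $g$, the symmetrical FastICA algorithm [3], [4] updates all rows $\mathbf w_i^T$ of $\mathbf W$ and then restores orthogonality:

$$\bar{\mathbf w}_i=\mathrm E\{\mathbf z\,g(\mathbf w_i^T\mathbf z)\}-\mathrm E\{g'(\mathbf w_i^T\mathbf z)\}\mathbf w_i,\qquad \mathbf W^+=(\bar{\mathbf W}\bar{\mathbf W}^T)^{-1/2}\bar{\mathbf W}.\tag{1}$$

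The superscript $+$ marks the next iterate. The choice $g(y)=y^3$ corresponds to the kurtosis cost function. Convergence has *order at least $r$* if the new error is bounded by a constant times the $r$th power of the old one. Rows may change sign from step to step, so convergence is always understood up to signs. We study the algorithm with exact expectations and leave finite samples aside.

For a single row without orthogonalization, local convergence was proved in [3], [4]. Oja and Yuan [7] treated the full algorithm (1), assuming independent sources and

$$c_j:=\mathrm E\{s_jg(s_j)-g'(s_j)\}\neq0\tag{2}$$

for *every* $j$. They obtained order two, and order three for kurtosis, provided that *all* rows are close enough to a solution. They did not estimate the size of the neighborhood. For kurtosis and $n=2$, they reduced the algorithm to the scalar iteration

$$x\leftarrow f(x)=\frac{x^3}{\sqrt{x^6+(1-x^2)^3}},\tag{3}$$

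with unstable point $1/\sqrt2$, and noted the difficulty of carrying such an analysis to higher dimensions.

Shen, Kleinsteuber, and Hüper [8] later dealt rigorously with the sign changes, and studied higher orders and a variant based on the QR decomposition. Wei [10] analyzed the fixed points and asymptotic statistics when the rows use different nonlinearities. For equal kurtoses, the cubic algorithm coincides with the idealized matching, stretching, and projection algorithm of Zhai *et al.* [11]. They proved cubic convergence when the squared Frobenius distance to a solution is below $0.579$, which is the largest explicit region known to us for general $n$. See [9] for a unitary version. Boumal [1] and Jin [5] proved that the corresponding $\ell^4$ cost function has no false local maxima. This describes the cost function, but does not say which solution the iteration reaches from a given start, or how soon.

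Two questions remain. The first is whether a row that has nearly found a source can be pulled away by rows that have not. This is a real concern, because $\bar{\mathbf W}$ may then be nearly singular. The second is how large the region of fast convergence is. A Frobenius ball of fixed radius allows an average error of only $O(n^{-1/2})$ per row.

Our purpose is to answer these questions. Section II proves row-by-row convergence for a general nonlinearity. Section III gives explicit regions for arbitrary kurtoses. Section IV shows that, for kurtoses of equal magnitude, (3) is exactly the worst case in every dimension, all the way to the unstable point. Section V concludes.

## II. Row-by-Row Convergence for a General Nonlinearity

### A. Coordinates and Error Measure

As in [7], put $\mathbf U=\mathbf W\mathbf V\mathbf A$, with rows $\mathbf u_i^T$ and elements $u_{ij}$. Then (1) becomes

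$$\bar{\mathbf u}_i=\mathrm E\{\mathbf s\,g(\mathbf u_i^T\mathbf s)\}-\mathrm E\{g'(\mathbf u_i^T\mathbf s)\}\mathbf u_i,\qquad \mathbf U^+=(\bar{\mathbf U}\bar{\mathbf U}^T)^{-1/2}\bar{\mathbf U}.\tag{4}$$

An orthogonal matrix $\mathbf Q$ is a *polar factor* of a square matrix $\mathbf N$ if $\mathbf Q^T\mathbf N$ is symmetric and positive semidefinite. For nonsingular $\bar{\mathbf U}$, the matrix $\mathbf U^+$ is its unique polar factor. For singular $\bar{\mathbf U}$, we let $\mathbf U^+$ be any polar factor, as supplied by a singular value decomposition.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf e_j$ for the coordinate vectors. The error of row $i$ with respect to source $j$ is the angle

$$\theta_{ij}(\mathbf U)=\arccos|u_{ij}|.$$

Output $i$ takes the share $u_{ij}^2$ of its power from source $j$, and its interference-to-signal ratio is $\tan^2\theta_{ij}$.

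### B. Effect of the Orthonormalization on One Row

The following estimate uses only one row and one column. In particular, it needs no bound on the smallest singular value.

*Lemma 1:* Let $\mathbf Q$ be a polar factor of $\mathbf N$, and let $N_{ij}\ne0$. Let $\rho_1$ and $\rho_2$ be the norms of row $i$ and column $j$ of $\mathbf N$ with the element $N_{ij}$ removed. Then

$$\tan\frac{\theta_{ij}(\mathbf Q)}2\le\frac{\rho_1+\rho_2}{2|N_{ij}|}.\tag{5}$$

*Proof:* Changing the signs of both matrices if necessary, assume $N_{ij}>0$. Write $Q_{ij}=\cos\varphi$ with $0\le\varphi\le\pi$, and put $\mathbf P=\mathbf Q^T\mathbf N$ and $\mathbf q=\mathbf Q^T\mathbf e_i$. Since $\mathbf q^T\mathbf P=\mathbf e_i^T\mathbf N$, we have $\mathbf q^T\mathbf P\mathbf e_j=N_{ij}$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\mathbf q^T\mathbf P\mathbf q&=\sum_lN_{il}Q_{il}\le N_{ij}\cos\varphi+\rho_1\sin\varphi,\\ \mathbf e_j^T\mathbf P\mathbf e_j&=\sum_lN_{lj}Q_{lj}\le N_{ij}\cos\varphi+\rho_2\sin\varphi.\end{aligned}$$

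Therefore $(\mathbf q-\mathbf e_j)^T\mathbf P(\mathbf q-\mathbf e_j)\ge0$ implies

$$2N_{ij}(1-\cos\varphi)\le(\rho_1+\rho_2)\sin\varphi.$$

This excludes $\varphi=\pi$ and bounds $\tan(\varphi/2)$ by the right side of (5). Finally, $\theta_{ij}(\mathbf Q)\le\varphi$. ∎

### C. Expansion of the Updating Step

Fix an integer $r\ge2$. Our first assumption provides the integrability of Taylor remainders, which is left implicit in [7].

*Assumption 1:* The function $g$ is odd and $r$ times continuously differentiable. There are constants $L,d,\mu\ge0$ such that $|g^{(k)}(y)|\le L(1+|y|)^d$ for $0\le k\le r$, and $\mathrm E|\mathbf v^T\mathbf s|^{d+r+1}\le\mu$ for all unit vectors $\mathbf v$.

For $\tanh y$ and $y\exp(-y^2/2)$ one may take $d=0$. For independent sources, the Marcinkiewicz–Zygmund inequality gives a value of $\mu$ that depends only on $d+r$ and $\max_l\mathrm E|s_l|^{d+r+1}$, and not on $n$. In Lemma 2 and Theorem 1, all constants depend only on $r,L,d,\mu$.

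The next lemma is a form of the Taylor argument of [3] that applies to columns as well as rows.

*Lemma 2:* Let Assumption 1 hold. Let $X,Y,Z$ be linear forms in $\mathbf s$ with coefficient vectors of norm at most one, and let $(X,Z)$ be independent of $Y$. For $|a|\le1$,

$$\mathrm E\{Zg(Y+aX)\}-a\,\mathrm E\{ZX\}\,\mathrm E\{g'(Y+aX)\}=\sum_{k=2}^{r-1}\frac{a^k}{k!}\Delta_k\,\mathrm E\{g^{(k)}(Y)\}+O(|a|^r),\tag{6}$$

where $\Delta_k=\mathrm E\{ZX^k\}-k\,\mathrm E\{ZX\}\,\mathrm E\{X^{k-1}\}$.

*Proof:* Expand $g$ to degree $r-1$ and $g'$ to degree $r-2$ around $Y$. With $B=L(1+|X|+|Y|)^d$, the remainders are at most $B|aX|^r$ and $B|aX|^{r-1}$ in absolute value. By Hölder's inequality and Assumption 1, they contribute $O(|a|^r)$ to the left side. The other expectations factor by independence. The constant term vanishes because $\mathrm EZ=0$, the two linear terms cancel, and what remains is the stated sum. ∎

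### D. Convergence of a Single Row

Independence and condition (2) are required of one source only.

*Assumption 2:* The source $s_j$ is independent of the vector of the remaining components, $c_j\ne0$, and one of the following holds:

- (a) $r=2$;
- (b) $r=3$ and $s_j$ has a symmetric distribution;
- (c) all joint moments of $\mathbf s$ of degree at most $r$ equal those of a standard Gaussian vector.

**Theorem 1:** There is a constant $C=C(r,L,d,\mu)>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\mathbf U$ be any orthogonal matrix having a row $i$ with

$$\theta:=\theta_{ij}(\mathbf U)\le\min\Big\{1,\frac{|c_j|}{2C}\Big\}.$$

Then

$$\theta_{ij}(\mathbf U^+)\le\frac{C}{|c_j|}\,\theta^r\le\frac\theta2.\tag{7}$$

Consequently, row $i$ converges to $\pm\mathbf e_j^T$ with order at least $r$, whatever the other rows do.

*Proof:* We estimate the three quantities of Lemma 1 for $\mathbf N=\bar{\mathbf U}$. In case (a), the sum in (6) is empty. In case (c) it is zero: each $\Delta_k$ involves only moments of degree at most $r$, and vanishes for Gaussian variables by integration by parts. Case (b) is checked separately for the row and the column.

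*The row.* Write $\mathbf u_i=u_{ij}\mathbf e_j+\mathbf w\sin\theta$, where $\mathbf w\perp\mathbf e_j$ is a unit vector. For any unit vector $\mathbf v\perp\mathbf e_j$, the number $\mathbf v^T\bar{\mathbf u}_i$ is the left side of (6) with

$$Y=u_{ij}s_j,\qquad X=\mathbf w^T\mathbf s,\qquad Z=\mathbf v^T\mathbf s,\qquad a=\sin\theta.$$

In case (b), $\mathrm E\{g''(Y)\}=0$ because $g''$ is odd. Taking the supremum over $\mathbf v$, we obtain $\rho_1=O(\theta^r)$ in all cases.

*The column.* For $l\neq i$, the element $\bar u_{lj}$ is the left side of (6) with

$$X=Z=s_j,\qquad Y=\mathbf u_l^T\mathbf s-u_{lj}s_j,\qquad a=u_{lj}.$$

In case (b), $\Delta_2=\mathrm E\{s_j^3\}=0$. Thus $\bar u_{lj}=O(|u_{lj}|^r)$ in all cases, whether or not row $l$ is near a source. Orthogonality gives $\sum_{l\ne i}u_{lj}^2=\sin^2\theta$, and hence $\sum_{l\ne i}u_{lj}^{2r}\le\theta^{2r}$. Therefore $\rho_2=O(\theta^r)$.

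*The common element.* The update is odd in $\mathbf u_i$, so in estimating $|\bar u_{ij}|$ we may assume $u_{ij}>0$. Then $\|\mathbf u_i-\mathbf e_j\|\le\theta$. At $\mathbf u_i=\mathbf e_j$, the element $\bar u_{ij}$ equals $c_j$. The mean value theorem for $g$ and $g'$, together with Hölder's inequality, gives $\bar u_{ij}=c_j+O(\theta)$.

Let $C_0>0$ bound the three implied constants, and put $C=4C_0$. The hypothesis on $\theta$ gives $|\bar u_{ij}|\ge|c_j|/2$. By Lemma 1,

$$\theta_{ij}(\mathbf U^+)\le2\tan\frac{\theta_{ij}(\mathbf U^+)}2\le\frac{4C_0\,\theta^r}{|c_j|}.$$

The second inequality in (7) follows from $\theta^r\le\theta^2$. Thus the hypothesis holds again at the next step. ∎

Applied to all sources at once, case (a) gives the local theorem of [7], with a neighborhood that does not shrink as $n$ grows. The theorem also covers models excluded there. The remaining components may include any number of Gaussian or dependent variables, and their rows need not converge at all.

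*Remark:* The exponent in (7) cannot be raised in general. Take two independent sources satisfying (c), with $c_1c_2\ne0$, and let

$$\mathbf U=\mathbf R(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$

Put $\gamma_j=\mathrm E\{s_j^{r+1}\}-r\mathrm E\{s_j^{r-1}\}$ and $\eta_j=\operatorname{sign}(c_j)\,\mathrm E\{g^{(r)}(s_j)\}$. Let $\mathbf N$ be $\bar{\mathbf U}$ with row $j$ multiplied by $\operatorname{sign}(c_j)$. Carrying (6) one term further, by dominated convergence, gives $N_{12}=\eta_1\gamma_2\theta^r/r!+o(\theta^r)$ and $N_{21}=\eta_2\gamma_1(-\theta)^r/r!+o(\theta^r)$. The polar factor of $\mathbf N$ is a rotation whose angle has tangent $(N_{12}-N_{21})/(N_{11}+N_{22})$. Hence

$$\theta_{11}(\mathbf U^+)=\frac{|\eta_1\gamma_2-(-1)^r\eta_2\gamma_1|}{r!\,(|c_1|+|c_2|)}\,\theta^r+o(\theta^r).$$

The coefficient is nonzero, for example, when $r=2$, $g(y)=y^5$, both third moments are nonzero, and $c_1c_2<0$. It equals one when $r=3$ and $g(y)=y^3$.

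## III. Explicit Regions for the Kurtosis Cost Function

From now on, $g(y)=y^3$ and the sources are independent, with finite nonzero kurtoses $\kappa_j=\mathrm E\{s_j^4\}-3$. The update is then [4], [7]

$$\bar u_{ij}=\kappa_ju_{ij}^3.\tag{8}$$

### A. One Row

Let $\theta=\theta_{ij}(\mathbf U)<\pi/2$. By (8), we have $\rho_1\le\max_l|\kappa_l|\sin^3\theta$ and $\rho_2\le|\kappa_j|\sin^3\theta$. Lemma 1 gives

$$\tan\frac{\theta_{ij}(\mathbf U^+)}2\le\frac12\Big(1+\frac{\max_l|\kappa_l|}{|\kappa_j|}\Big)\tan^3\theta.\tag{9}$$

With $x=\cos\theta$, the ratio $\tan^3\theta/\tan(\theta/2)$ equals $(x^{-2}-1)(x^{-1}+1)$. It decreases in $x$ and is below one at $x=0.83$. Thus, if $|\kappa_j|$ is maximal, a single element with $|u_{ij}|\ge0.83$ forces row $i$ to converge cubically to source $j$.

### B. All Rows

When every row has a dominant source, the dependence on the kurtoses can be removed. Suppose that each row has an element of magnitude above $1/\sqrt2$. These elements lie in different columns, and the algorithm commutes with signed row permutations, so we may place them on the diagonal. Define

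$$\theta(\mathbf U)=\max_i\theta_{ii}(\mathbf U),$$

and let $\theta_k$ be its value after $k$ steps. Replacing $\kappa_j$ by $|\kappa_j|$ changes only the signs of columns of $\mathbf U^+$. In analyzing one step, we may therefore assume

$$u_{ii}>0,\qquad\kappa_i>0,\qquad i=1,\dots,n.\tag{10}$$

Li [6] gave Frobenius-norm perturbation bounds for the polar factor that are insensitive to scaling. To avoid a factor growing with $n$, we need a bound for each column separately.

*Lemma 3:* Let $\|\mathbf M-\mathbf I\|\le t<1$, let $\mathbf K$ be any diagonal matrix with positive diagonal, and let $\mathbf Q$ be the polar factor of $\mathbf{MK}$. Then $1-Q_{ii}^2\le2t^2$ for every $i$.

*Proof:* Put $\mathbf q=\mathbf Q\mathbf e_i$, $\mathbf m=\mathbf M\mathbf e_i$, and $\mathbf h=\mathbf M^{-T}\mathbf e_i$. The matrix $\mathbf P=\mathbf Q^T\mathbf{MK}$ is positive definite, and

$$P_{ii}=K_{ii}\,\mathbf q^T\mathbf m,\qquad(\mathbf P^{-1})_{ii}=K_{ii}^{-1}\,\mathbf q^T\mathbf h.$$

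The Cauchy–Schwarz inequality gives $P_{ii}(\mathbf P^{-1})_{ii}\ge1$. The scaling cancels in this product, so $(\mathbf q^T\mathbf m)(\mathbf q^T\mathbf h)\ge1=\mathbf m^T\mathbf h$. In terms of the projection $\boldsymbol\Pi=\mathbf I-\mathbf q\mathbf q^T$, this reads

$$(\boldsymbol\Pi\mathbf m)^T(\boldsymbol\Pi\mathbf h)\le0.\tag{11}$$

We have $\|\mathbf m-\mathbf e_i\|\le t$. Since $\mathbf e_i-\mathbf h=(\mathbf M^T-\mathbf I)\mathbf h$, the vector $\mathbf m'=\mathbf h/\|\mathbf h\|^2$ likewise satisfies

$$\|\mathbf m'-\mathbf e_i\|=\|\mathbf e_i-\mathbf h\|/\|\mathbf h\|\le t.$$

Put $\mathbf w=\boldsymbol\Pi\mathbf e_i$, and write $\boldsymbol\Pi\mathbf m=\mathbf w+\mathbf a$ and $\boldsymbol\Pi\mathbf m'=\mathbf w+\mathbf b$, so that $\|\mathbf a\|,\|\mathbf b\|\le t$. By (11), $\|2\mathbf w+\mathbf a+\mathbf b\|\le\|\mathbf a-\mathbf b\|$. Hence

$$2\|\mathbf w\|\le\|\mathbf a+\mathbf b\|+\|\mathbf a-\mathbf b\|\le2\sqrt{\|\mathbf a\|^2+\|\mathbf b\|^2}\le2\sqrt2\,t.$$

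As $\|\mathbf w\|^2=1-Q_{ii}^2$, the claim follows. ∎

**Theorem 2:** For any $n$ and any nonzero kurtoses, $\theta(\mathbf U)<\pi/4$ implies that $\bar{\mathbf U}$ is nonsingular and

$$\sin\theta(\mathbf U^+)\le\sqrt2\,\tan^3\theta(\mathbf U).\tag{12}$$

If initially $|u_{ii}|\ge4/5$ for all $i$, the algorithm converges cubically to $\mathbf I$ up to signs, and

$$\sin\theta_k\le\tfrac35\,(0.995)^{(3^k-1)/2}.\tag{13}$$

*Proof:* Assume (10) and put $\theta=\theta(\mathbf U)$. Then $\bar{\mathbf U}=\mathbf{MK}$ with $M_{il}=u_{il}^3/u_{ll}^3$ and $K_{ll}=\kappa_lu_{ll}^3$. In any row or column of $\mathbf U$, the absolute cubes of the off-diagonal elements sum to at most $\sin^3\theta$. Thus all absolute row and column sums of $\mathbf M-\mathbf I$ are at most $\tan^3\theta$, which gives $\|\mathbf M-\mathbf I\|\le\tan^3\theta<1$. Lemma 3 yields (12).

Put $\epsilon_k=\frac53\sin\theta_k$. If $\epsilon_k\le1$, then $\cos\theta_k\ge4/5$, and (12) gives

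$$\epsilon_{k+1}\le\frac{45\sqrt2}{64}\,\epsilon_k^3\le0.995\,\epsilon_k^3.$$

Induction proves (13). ∎

## IV. Sharp Analysis for Any Number of Sources

With $x=\cos\theta$, iteration (3) reads $\tan\theta^+=\tan^3\theta$. We now show that, for kurtoses of equal magnitude, this is an upper bound for all $n$ and all $\theta<\pi/4$. The proof rests on the fact that orthogonality couples $u_{il}$ with $u_{li}$.

### A. Two Inequalities

*Lemma 4:* Let $\mathbf U$ be orthogonal, with all diagonal elements at least $x=\cos\theta$, where $0<\theta\le\pi/4$. Put $\sigma=\sin\theta$. For $i\ne l$, the numbers $a=|u_{il}|/\sigma$ and $b=|u_{li}|/\sigma$ lie in $[0,1]$ and satisfy

$$\sqrt2\,|a-b|\le1-ab.\tag{14}$$

*Proof:* Rows of $\mathbf U$ have unit norm, so $a,b\le1$. The principal submatrix on the indices $i,l$ has spectral norm at most one. By the formula for the largest singular value of a real $2\times2$ matrix,

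$$\sqrt{(u_{ii}+u_{ll})^2+(u_{il}-u_{li})^2}+\sqrt{(u_{ii}-u_{ll})^2+(u_{il}+u_{li})^2}\le2.$$

The numbers $|u_{il}\pm u_{li}|$ are $\sigma(a+b)$ and $\sigma|a-b|$ in some order. Since $\sqrt{4x^2+w^2}-w$ decreases in $w$, either order gives

$$\sqrt{4x^2+\sigma^2(a+b)^2}\le2-\sigma|a-b|.$$

Squaring yields $|a-b|\le\sigma(1-ab)$, and $\sigma\le1/\sqrt2$. ∎

*Lemma 5:* Let $(a_l)$ and $(b_l)$ be finite nonnegative sequences with $\sum a_l^2\le1$ and $\sum b_l^2\le1$. If every pair $(a_l,b_l)$ satisfies (14), then

$$\sum_l\sqrt{\frac{a_l^6+b_l^6}2}\le1.\tag{15}$$

*Proof:* Put $\alpha_l=a_l^2$ and $\beta_l=b_l^2$. Because $\alpha^3+\beta^3=(\alpha+\beta)(\alpha^2-\alpha\beta+\beta^2)$, the Cauchy–Schwarz inequality reduces (15) to

$$T:=\sum_l(\alpha_l^2-\alpha_l\beta_l+\beta_l^2)\le1.$$

Let $\lambda(y)=y^2/(2-y)$. On $[0,1]$ this function is increasing, and $\lambda(y)\le y$. We first show that

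$$\alpha_l=\frac{1+y}2,\quad y\ge0\qquad\Longrightarrow\qquad\beta_l\ge\lambda(y).\tag{16}$$

Indeed, (14) gives

$$b_l\ge\frac{\sqrt2\,a_l-1}{\sqrt2-a_l}=\frac{y}{a_l+\sqrt2\,(1-a_l^2)}.$$

The last denominator is the inner product of the unit vector $(a_l,\sqrt{1-a_l^2})$ with $(1,\sqrt{2-2a_l^2})$. Its square is therefore at most $3-2a_l^2=2-y$, which proves (16). The same implication holds with $\alpha$ and $\beta$ exchanged.

If all $\alpha_l,\beta_l\le1/2$, then $T\le\sum(\alpha_l^2+\beta_l^2)\le1$. Otherwise we may assume that the largest of all these numbers is $\alpha_1=(1+y)/2$, with $y>0$. Write $\lambda=\lambda(y)$. Then

$$\beta_1\ge\lambda,\qquad\sum_l\alpha_l^2\le\alpha_1^2+(1-\alpha_1)^2=\frac{1+y^2}2.$$

*Case 1: all $\beta_l\le1/2$.* Here $\sum\beta_l^2\le\beta_1^2+(1-\beta_1)/2$, so

$$T-1\le\frac{y^2}2-\beta_1\Big(1+\frac y2-\beta_1\Big).$$

The subtracted expression increases with $\beta_1$ on $[0,1/2]$. It is thus at least $\lambda(1+y/2-\lambda)\ge\lambda(1-y/2)=y^2/2$, and $T\le1$.

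*Case 2: $\beta_1=(1+z)/2$ with $0<z\le y$.* Now $\sum\beta_l^2\le(1+z^2)/2$. Using $y^2\le y$ and $z^2\le z$, we get

$$T-1\le\frac{y^2+z^2}2-\frac{(1+y)(1+z)}4\le-\frac{(1-y)(1-z)}4\le0.$$

*Case 3: $\beta_l>1/2$ for some $l\neq1$.* Say $\beta_2=(1+z)/2$ with $0<z\le y$. Put $\nu=\lambda(z)$, so that $\nu\le\lambda$ and $\alpha_2\ge\nu$. We have

$$\sum_l\alpha_l^2\le\alpha_1^2+\alpha_2^2+(1-\alpha_1-\alpha_2)^2=\frac{1+y^2}2-2\alpha_2(1-\alpha_1-\alpha_2),$$

and similarly for $\beta$. Consequently

$$T-1\le\Big(\frac{y^2}2-G_1\Big)+\Big(\frac{z^2}2-G_2\Big),\tag{17}$$

where

$$G_1=\alpha_1\beta_1+2\beta_1(1-\beta_1-\beta_2),\qquad G_2=\alpha_2\beta_2+2\alpha_2(1-\alpha_1-\alpha_2).$$

The definitions of $\lambda$ and $\nu$ also give

$$\frac{y^2}2-\alpha_1\lambda=\lambda\Big(\frac12-y\Big),\qquad\frac{z^2}2-\beta_2\nu=\nu\Big(\frac12-z\Big).\tag{18}$$

Suppose first that $\lambda\le1/4$. Since $\alpha_1\ge2\lambda$ and $\beta_1\ge\lambda$,

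$$G_1\ge\alpha_1\lambda+2\lambda(\beta_1-\lambda)+2\lambda(1-\beta_1-\beta_2)=\alpha_1\lambda+\lambda(1-z-2\lambda).$$

In the same way, $G_2\ge\beta_2\nu+\nu(1-y-2\nu)$. Then (17) and (18) yield

$$T-1\le-(\lambda-\nu)(y-z)-\lambda\Big(\frac12-2\lambda\Big)-\nu\Big(\frac12-2\nu\Big)\le0.$$

Suppose finally that $\lambda>1/4$. Then $y>11/20$, because $\lambda(11/20)<1/4$, and so $\lambda(1/2-y)<-1/80$. The term $\nu(1/2-z)$ is nonpositive for $z\ge1/2$. For $z<1/2$ it is at most $\frac23z^2(1/2-z)\le1/81$. Using $G_1\ge\alpha_1\lambda$ and $G_2\ge\beta_2\nu$ in (17), we get $T-1<-1/80+1/81<0$. ∎

### B. Kurtoses of Equal Magnitude

**Theorem 3:** Let $|\kappa_1|=\dots=|\kappa_n|\ne0$, with arbitrary signs. Let $\theta=\theta(\mathbf U)<\pi/4$, and put $\theta'=\arctan(\tan^3\theta)$. Then, for some $\mathbf D=\operatorname{diag}(\pm1,\dots,\pm1)$,

$$\|\mathbf U^+-\mathbf D\|\le2\sin(\theta'/2).\tag{19}$$

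In particular, with $f$ as in (3),

$$\min_i|u_{ii}^+|\ge f\big(\min_i|u_{ii}|\big).\tag{20}$$

From every start with $\theta_0<\pi/4$, the algorithm therefore converges to $\mathbf I$ up to signs, and

$$\tan\theta_k\le(\tan\theta_0)^{3^k}.\tag{21}$$

For every $n\ge2$, the bounds (19)–(21) are attained, and the threshold $\pi/4$ cannot be increased.

*Proof:* The case $\theta=0$ is trivial. Otherwise assume (10) and drop the common factor $\kappa_i$, so that $\mathbf U^+$ is the polar factor of $\mathbf M=(u_{il}^3)$. By Theorem 2, $\mathbf M$ is nonsingular.

Let $\mathbf M_s$ and $\mathbf M_a$ be its symmetric and antisymmetric parts, and put $t=\tan^3\theta\in(0,1)$. With $\imath$ the imaginary unit, consider the Hermitian matrices

$$\mathbf H_\pm=t\,\mathbf M_s\pm\imath\,\mathbf M_a.$$

For $i\ne l$,

$$|(\mathbf H_\pm)_{il}|^2\le(\mathbf M_s)_{il}^2+(\mathbf M_a)_{il}^2=\frac{u_{il}^6+u_{li}^6}2.$$

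Fix $i$. The sequences $a_l=|u_{il}|/\sin\theta$ and $b_l=|u_{li}|/\sin\theta$, $l\ne i$, have norm at most one, and they satisfy (14) by Lemma 4. Lemma 5 gives

$$\sum_{l\ne i}|(\mathbf H_\pm)_{il}|\le\sin^3\theta=t\cos^3\theta\le(\mathbf H_\pm)_{ii}.$$

By Gershgorin's theorem, both matrices are positive semidefinite. Equivalently,

$$|\operatorname{Im}(\boldsymbol\xi^*\mathbf M\boldsymbol\xi)|\le t\operatorname{Re}(\boldsymbol\xi^*\mathbf M\boldsymbol\xi)\qquad\text{for all }\boldsymbol\xi\in\mathbb C^n.\tag{22}$$

We pass from (22) to the polar factor by a classical argument (cf. [2]). Write $\mathbf M=\mathbf U^+\mathbf P$ with $\mathbf P$ positive definite. Let $\boldsymbol\xi$ be an eigenvector of $\mathbf U^+$ with eigenvalue $e^{\imath\varphi}$, $|\varphi|\le\pi$. Then

$$\boldsymbol\xi^*\mathbf M\boldsymbol\xi=e^{\imath\varphi}\,\boldsymbol\xi^*\mathbf P\boldsymbol\xi,\qquad\boldsymbol\xi^*\mathbf P\boldsymbol\xi>0.$$

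Thus (22) gives $|\sin\varphi|\le t\cos\varphi$, that is, $|\varphi|\le\theta'$. Since $\mathbf U^+$ is normal, (19) follows, with $\mathbf D=\mathbf I$ under the normalization (10).

Next, $2-2u_{ii}^+=\|(\mathbf U^+-\mathbf I)\mathbf e_i\|^2\le2-2\cos\theta'$, and $\cos\theta'=f(\cos\theta)$. This proves (20). As $\theta'<\theta$, induction gives (21).

For sharpness, take $\mathbf U=\mathbf R(\theta)\oplus\mathbf I_{n-2}$. By (8), $\bar{\mathbf U}$ equals $\mathbf R(\theta')\oplus\mathbf I_{n-2}$ times a nonsingular diagonal matrix. Hence $\mathbf U^+=\mathbf R(\theta')\oplus\mathbf I_{n-2}$ up to column signs, and equality holds throughout. For $\theta=\pi/4$, this matrix is fixed up to signs and does not separate the first two sources. ∎

For example, if every output starts with 60% of its power from one source, then after four steps every interference-to-signal ratio is at most $(2/3)^{81}<10^{-14}$, for any number of sources.

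*Remark:* To compare with [11], suppose that $\|\mathbf U-\mathbf I\|_F^2<4$. Then $-1$ is not an eigenvalue of $\mathbf U$, and the eigenvalues other than $1$ come in conjugate pairs. Therefore

$$2-2u_{ii}\le\|\mathbf U-\mathbf I\|^2\le\tfrac12\|\mathbf U-\mathbf I\|_F^2.$$

Theorem 3 thus raises the squared Frobenius radius from $0.579$ to $4-2\sqrt2\approx1.172$. It also covers the open spectral-norm ball of radius $2\sin(\pi/8)$, which contains matrices at Frobenius distance of order $\sqrt n$. The matrix $\mathbf R(\pi/4)\oplus\mathbf I_{n-2}$ shows that both radii are optimal. Theorem 2 covers the squared Frobenius radius $0.8$ for all nonzero kurtoses.

### C. An Example With Unequal Kurtoses

For $n=2$, the iteration does not depend on the kurtoses [7]. For $n=3$, however, the hypothesis on them in Theorem 3 cannot be omitted. Take the orthogonal matrix

$$\mathbf U=\frac1{169}\begin{pmatrix}120&-56&105\\105&120&-56\\-56&105&120\end{pmatrix},$$

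whose diagonal elements exceed $1/\sqrt2$, and the kurtoses $(1,\epsilon,\epsilon^2)$ with $\epsilon>0$.

Put $\mathbf M=(u_{il}^3)$ and $\mathbf B=(\mathbf U^+)^T\mathbf M$. The definition of the polar factor gives $\kappa_lB_{il}=\kappa_iB_{li}$ and $B_{ii}>0$. As $\epsilon\to0$, the elements of $\mathbf B$ below the diagonal tend to zero, so $\mathbf U^+$ tends to the Gram–Schmidt orthonormalization of the columns of $\mathbf M$. The second column of this limit is, to three decimals, $(-0.392,\,0.679,\,0.621)^T$. Hence $|u_{22}^+|<1/\sqrt2$ for small $\epsilon$, and (20) fails.

## V. Conclusion

Symmetrical orthonormalization preserves the fast convergence of each row separately. Once a row is near an independent source with $c_j\ne0$, it converges at least quadratically, and at least cubically if that source is symmetric. The radius and the rate constant are independent of the dimension and of the other rows.

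For kurtoses of equal magnitude, the two-source iteration is the exact worst case in every dimension, and separation is guaranteed as soon as each output takes more than half of its power from one source. For arbitrary nonzero kurtoses, a share of $0.64$ is sufficient and a share of $0.5$ is not. We have not determined the exact threshold in that case, and we make no claim about the time needed to enter these regions from a random start.
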